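\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of regret bounds for proximal mirror descent]{A short proof of the dynamic regret bounds for inexact online proximal mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the dynamic regret bounds of Choi, Lee and Yun for online proximal mirror descent with inexact gradients and inexact proximal steps. The square root of the Bregman divergence is Lipschitz in each variable, so the two errors and the drift of the minimizer accumulate additively in it. One telescoping sum then handles both bounded domains and the whole space, and no nonlinear recursion has to be solved. The proof covers every step-size $\lambda<2\sigma_\omega/L$. The original statements also admit $\lambda=2\sigma_\omega/L$, and we show that they fail at this endpoint under the usual definition of strong convexity.
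\end{abstract}

\maketitle

\section{Introduction}

In time-varying optimization the cost changes while the algorithm runs, and often only one iteration can be spent on each cost. We are concerned with the composite problems
\begin{equation*}
\min_{x\in\Omega} f_k(x):=g_k(x)+h_k(x),\qquad k=1,2,\dots,
\end{equation*}
on a convex set $\Omega\subset\mathbb{R}^n$, with $g_k$ convex and smooth and $h_k$ convex and Lipschitz. Given $x_0\in\Omega$, a step-size $\lambda>0$ and a Bregman divergence $V_\omega$, inexact online proximal mirror descent produces points $x_k$ such that
\begin{equation}\label{algorithm}
\|x_k-y_k\|\le\epsilon_k,\qquad
y_k=\underset{x\in\Omega}{\arg\min}\Big\{h_k(x)+\langle\nabla g_k(x_{k-1})+e_k,x\rangle+\frac1\lambda V_\omega(x,x_{k-1})\Big\}.
\end{equation}
Here $e_k\in\mathbb{R}^n$ is the gradient error and $\epsilon_k\ge0$ bounds the proximal error. Let $x_k^*$ minimize $f_k$ over $\Omega$, fix any $x_0^*\in\Omega$, and put $s_k=\|x_k^*-x_{k-1}^*\|$. The aim is to bound the dynamic regret
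\begin{equation*}
R_T=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big)
\end{equation*}
in terms of
\begin{equation*}
\Sigma_T=\sum_{k=1}^Ts_k,\quad \bar\Sigma_T=\sum_{k=1}^Ts_k^2,\quad E_T=\sum_{k=1}^T\|e_k\|,\quad P_T=\sum_{k=1}^T\epsilon_k,\quad \bar P_T=\sum_{k=1}^T\epsilon_k^2 .
\end{equation*}

Hall and Willett \cite{HW} studied the dynamic regret of mirror descent for Lipschitz losses. In the Euclidean setting, Dixit et al.\ \cite{DBTR} treated strongly convex costs with gradient errors. Ajalloeian, Simonetto and Dall'Anese \cite{ASD} added proximal errors and also considered merely convex costs on compact domains, where their bound contains a term of order $T$. Choi, Lee and Yun \cite{CLY} removed that term and allowed Bregman divergences. Their main theorems assert that, for $\lambda\le2\sigma_\omega/L$ in the notation of Section 2,
\begin{align}
R_T&=O(1+\Sigma_T+\bar\Sigma_T+P_T+E_T)&&\text{if $\Omega$ is bounded},\label{old1}\\
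R_T&=O\big(1+P_T+\bar\Sigma_T+(E_T+P_T+\Sigma_T)^2\big)&&\text{if $\Omega=\mathbb{R}^n$}.\label{old2}
\end{align}
For Euclidean results on compact domains that involve the variation of the function values, see \cite{S,KMT}.

The proof in \cite{CLY}, which is the only one we know, works at the inexact point $x_k$. It derives a perturbed descent inequality for each type of domain and estimates the resulting cross terms one at a time. On $\mathbb{R}^n$ this leads to a quadratic recursion involving all the earlier distances $\|x_k-x_k^*\|$, which is solved by a lemma of Schmidt, Le Roux and Bach \cite{SRB}.

We make two changes. First, we work at the exact point $y_k$, where the descent inequality has no proximal error and is the same for every domain. Second, we measure distance by $\sqrt{V_\omega}$, which is Lipschitz in each variable. Its first variable absorbs the drift and its second absorbs the proximal error. The distance to the minimizer therefore grows in each step by at most a fixed multiple of $s_k+\|e_k\|+\epsilon_k$, and the recursion lemma is not needed.

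The ingredients have precedents. The additive recursion is a Bregman analogue of the Euclidean tracking estimate \cite[Lemma 1]{ASD}. A relaxed triangle inequality for square roots of decomposable Bregman divergences on bounded domains was proved by Abdullah, Moeller and Venkatasubramanian \cite{AMV} for nearest neighbor search. For $\lambda\le\sigma_\omega/L$ our descent inequality is the standard one for proximal gradient methods; see \cite{DSS}. For larger steps we average it with the usual cocoercivity estimate of forward-backward splitting, which appears in the Bregman setting in \cite[Proposition 2.1]{BC}.

The step-size condition of \cite{CLY} needs a correction. The proof of \cite[Lemma 3.2]{CLY} uses $V_\omega(x,y)\ge\sigma_\omega\|x-y\|^2$, whereas $\sigma_\omega$-strong convexity, as used elsewhere in that paper, gives half of this. That argument thus covers $\lambda\le\sigma_\omega/L$. We prove \eqref{old1} and \eqref{old2} for all $\lambda<2\sigma_\omega/L$, and show that both are false at $\lambda=2\sigma_\omega/L$. If one instead defines the modulus by the stronger inequality, then the range stated in \cite{CLY} is $\lambda\le\sigma_\omega/L$ in our notation, and we cover all of it. Table \ref{table} compares the results.

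\begin{table}[t]
\centering\scriptsize
\renewcommand{\arraystretch}{1.4}
\caption{Regret bounds for smooth convex costs with both types of error}\label{table}
\begin{tabular}{|c|c|c|c|c|}
\hline
Ref. & Bound on $R_T$ & Mirror & Domain & Steps covered by the proof\\ \hline
\cite{ASD} & $O(1+T+\Sigma_T+\bar\Sigma_T+P_T+\bar P_T+E_T)$ & No & bounded & $\lambda\le1/L$\\ \hline
\cite{CLY} & \eqref{old1} & Yes & bounded & $\lambda\le\sigma_\omega/L$\\ \hline
\cite{CLY} & \eqref{old2} & Yes & $\mathbb{R}^n$ & $\lambda\le\sigma_\omega/L$\\ \hline
Theorem \ref{thm1} & $O(1+\Sigma_T+P_T+E_T)$ & Yes & bounded & $\lambda<2\sigma_\omega/L$\\ \hline
Theorem \ref{thm2} & $O(1+(\Sigma_T+P_T+E_T)^2)$ & Yes & $\mathbb{R}^n$ & $\lambda<2\sigma_\omega/L$\\ \hline
\end{tabular}
\end{table}

Section 2 contains the assumptions and the two theorems. We prove two short lemmas in Section 3 and deduce the theorems in Section 4. Section 5 gives two examples, including the counterexample at the endpoint.

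\section{Main results}

The norm is Euclidean, and the hypotheses are those of \cite{CLY}. As there, the minimizers $x_k^*$ and $y_k$ are understood to exist.

\medskip\noindent{\bf Assumption 1}
\begin{itemize}
\item For $1\le k\le T$, the function $g_k:\mathbb{R}^n\to\mathbb{R}$ is convex and $\nabla g_k$ is $L$-Lipschitz, where $L>0$.
\item For $1\le k\le T$, the function $h_k:\mathbb{R}^n\to\mathbb{R}$ is convex and $B$-Lipschitz.
\item The set $\Omega\subset\mathbb{R}^n$ is convex.
\end{itemize}

\noindent{\bf Assumption 2}
\begin{itemize}
\item The function $\omega:\mathbb{R}^n\to\mathbb{R}$ is strongly convex with modulus $\sigma_\omega>0$, and $\nabla\omega$ is $G_\omega$-Lipschitz.
\end{itemize}
Thus the divergence $V_\omega(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$ satisfies
\begin{equation}\label{sandwich}
\frac{\sigma_\omega}{2}\|x-y\|^2\le V_\omega(x,y)\le\frac{G_\omega}{2}\|x-y\|^2 .
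\end{equation}
We also write $\Gamma=\max_{1\le k\le T}\|\nabla g_k(x_k^*)\|$.

\begin{theorem}[Bounded domain]\label{thm1}
Let $0<\lambda<2\sigma_\omega/L$, and suppose that $\Omega$ and the iterates of \eqref{algorithm} lie in a set of diameter $R$. Then
\begin{equation*}
R_T\le C\,(1+\Sigma_T+P_T+E_T),
\end{equation*}
where $C$ depends only on $\lambda,\sigma_\omega,G_\omega,L,B,R$ and $\Gamma$.
\end{theorem}

\noindent This gives \eqref{old1}. For feasible iterates one takes $R=\operatorname{diam}\Omega$, as is done in \cite{CLY}, and in general one may take $R=\operatorname{diam}\Omega+2\max_k\epsilon_k$. The constant must involve the size of the gradients (Example \ref{ex2}). The constant in \cite{CLY} does so through a quantity evaluated along the iterates, which can replace $\Gamma$ here as well (Remark \ref{rem}).

\begin{theorem}[Whole domain]\label{thm2}
Let $0<\lambda<2\sigma_\omega/L$ and $\Omega=\mathbb{R}^n$. Then the iterates of \eqref{algorithm} satisfy
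\begin{equation*}
R_T\le C\,\big(1+(\Sigma_T+P_T+E_T)^2\big),
\end{equation*}
where $C$ depends only on $\lambda,\sigma_\omega,G_\omega,L,B$ and $\|x_0-x_0^*\|$. The same bound holds for every convex $\Omega$ if $C$ may also depend on $\Gamma$.
\end{theorem}

\noindent This gives \eqref{old2}. Explicit constants for both theorems appear in Section 4.

\section{Technical lemmas}

We use three standard facts. The first is the three-point identity \cite{CT}, which follows by expanding the definition of $V_\omega$:
\begin{equation}\label{three}
V_\omega(z,x)=V_\omega(z,y)+V_\omega(y,x)+\langle\nabla\omega(y)-\nabla\omega(x),z-y\rangle .
\end{equation}
Second, if $\phi$ is differentiable, $h$ is convex and $u$ minimizes $\phi+h$ over $\Omega$, then
\begin{equation}\label{opt}
h(v)-h(u)+\langle\nabla\phi(u),v-u\rangle\ge0\qquad\text{for all }v\in\Omega,
\end{equation}
as one sees by comparing $u$ with $u+t(v-u)$ and letting $t\downarrow0$. Third, a convex function $g$ with $L$-Lipschitz gradient on $\mathbb{R}^n$ satisfies, for all $x,y$,
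\begin{gather}
0\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac L2\|y-x\|^2,\label{descent}\\
\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\frac1L\|\nabla g(x)-\nabla g(y)\|^2;\label{coco}
\end{gather}
see \cite[Theorem 2.1.5]{N}.

Put $\kappa=G_\omega/\sigma_\omega\ge1$ and $\rho(x,y)=\sqrt{2V_\omega(x,y)/\sigma_\omega}$. By \eqref{sandwich},
\begin{equation}\label{rho}
\|x-y\|\le\rho(x,y)\le\sqrt\kappa\,\|x-y\| .
\end{equation}
The first lemma says that $\rho$ is $\kappa$-Lipschitz in each variable.

\begin{lemma}\label{lem1}
For all $x,y,z\in\mathbb{R}^n$,
\begin{equation*}
\rho(z,x)\le\rho(z,y)+\kappa\|y-x\|\qquad\text{and}\qquad\rho(z,x)\le\kappa\|z-y\|+\rho(y,x).
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{three} and the Lipschitz continuity of $\nabla\omega$,
\begin{equation*}
\rho(z,x)^2\le\rho(z,y)^2+2\kappa\|z-y\|\,\|y-x\|+\rho(y,x)^2 .
\end{equation*}
By \eqref{rho} and $\sqrt\kappa\le\kappa$, the right side is at most $(\rho(z,y)+\kappa\|y-x\|)^2$, and also at most $(\kappa\|z-y\|+\rho(y,x))^2$.
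\end{proof}

The second lemma describes the step from $x_{k-1}$ to $y_k$. For $0<\lambda<2\sigma_\omega/L$ set
\begin{equation*}
\theta=\min\Big\{1,\ \frac{2\sigma_\omega}{\lambda L}-1\Big\}\in(0,1],\qquad c=\frac{2\theta\lambda}{\sigma_\omega},\qquad t_k=\frac{2\lambda}{\sigma_\omega}\|e_k\| .
\end{equation*}

\begin{lemma}\label{lem2}
For $1\le k\le T$,
\begin{equation*}
0\le c\,\big(f_k(y_k)-f_k(x_k^*)\big)\le\rho(x_k^*,x_{k-1})^2-\rho(x_k^*,y_k)^2+t_k\,\rho(x_k^*,y_k).
\end{equation*}
\end{lemma}

\begin{proof}
The left inequality holds because $y_k\in\Omega$. Write $x,y,z$ for $x_{k-1},y_k,x_k^*$, drop the index $k$, and set
\[
A=h(y)-h(z)+\langle\nabla g(x),y-z\rangle .
\]
Condition \eqref{opt} for the minimizer $y$, together with \eqref{three}, gives
\begin{equation}\label{upper}
\lambda A+V_\omega(y,x)\le V_\omega(z,x)-V_\omega(z,y)+\lambda\langle e,z-y\rangle .
\end{equation}
We bound $A$ from below in two ways. By \eqref{descent}, applied to the pairs $(x,y)$ and $(x,z)$,
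\begin{equation}\label{lower1}
A\ge f(y)-f(z)-\frac L2\|y-x\|^2 .
\end{equation}
With $q=\nabla g(x)-\nabla g(z)$, condition \eqref{opt} for the minimizer $z$ and then \eqref{coco} give
\begin{equation}\label{lower2}
A\ge\langle q,x-z\rangle+\langle q,y-x\rangle\ge\frac1L\|q\|^2-\|q\|\,\|y-x\|\ge-\frac L4\|y-x\|^2 .
\end{equation}
Average \eqref{lower1} and \eqref{lower2} with weights $\theta$ and $1-\theta$. Since $\lambda(1+\theta)L/4\le\sigma_\omega/2$, we get
\begin{equation*}
\theta\lambda\big(f(y)-f(z)\big)\le\lambda A+\frac{\sigma_\omega}{2}\|y-x\|^2\le\lambda A+V_\omega(y,x).
\end{equation*}
Now apply \eqref{upper}, use $\langle e,z-y\rangle\le\|e\|\rho(z,y)$, and multiply by $2/\sigma_\omega$.
\end{proof}

\noindent If $\lambda\le\sigma_\omega/L$, then $\theta=1$, and neither \eqref{coco} nor \eqref{lower2} is needed.

\section{Proofs of main results}

We first derive one estimate that is valid for every convex $\Omega$. Let
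\begin{equation*}
b_k=\rho(x_k^*,x_{k-1}),\qquad a_k=\rho(x_k^*,y_k),\qquad u_k=\rho(x_k^*,x_k),
\end{equation*}
and let $M$ be the largest term of the sequence $u_0,b_1,a_1,u_1,\dots,b_T,a_T,u_T$. Consecutive terms satisfy
\begin{equation}\label{chain}
b_k\le u_{k-1}+\kappa s_k,\qquad a_k\le b_k+t_k,\qquad u_k\le a_k+\kappa\epsilon_k .
\end{equation}
The first and third inequalities are Lemma \ref{lem1}. For the second, if $a_k>b_k$, then Lemma \ref{lem2} gives $a_k(a_k-b_k)\le a_k^2-b_k^2\le t_ka_k$. Adding up the increments in \eqref{chain}, we find
\begin{equation}\label{M}
M\le u_0+\Delta_T,\qquad\text{where}\quad\Delta_T=\kappa\Sigma_T+\frac{2\lambda}{\sigma_\omega}E_T+\kappa P_T .
\end{equation}

The function $r\mapsto r^2$ is increasing and $2M$-Lipschitz on $[0,M]$, so \eqref{chain} gives $b_k^2\le u_{k-1}^2+2M\kappa s_k$ and $a_k^2\ge u_k^2-2M\kappa\epsilon_k$. Hence, by Lemma \ref{lem2},
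\begin{equation}\label{tele}
c\,\big(f_k(y_k)-f_k(x_k^*)\big)\le u_{k-1}^2-u_k^2+2M(\kappa s_k+t_k+\kappa\epsilon_k).
\end{equation}
To pass from $y_k$ to $x_k$, use $g_k(x_k)-g_k(y_k)\le\langle\nabla g_k(x_k),x_k-y_k\rangle$ and $\|x_k-x_k^*\|\le M$. With the Lipschitz bounds of Assumption 1, these give
\begin{equation}\label{transfer}
f_k(x_k)-f_k(y_k)\le\big(B+\|\nabla g_k(x_k^*)\|+LM\big)\|x_k-y_k\| .
\end{equation}
Dividing \eqref{tele} by $c$, adding \eqref{transfer} and summing over $k$, we obtain
\begin{equation}\label{master}
R_T\le\frac{u_0^2+2M\Delta_T}{c}+(B+\Gamma+LM)P_T .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}
By \eqref{rho} we have $u_0\le M\le\sqrt\kappa R$, so \eqref{master} gives
\begin{equation*}
R_T\le\frac{\kappa R^2+2\sqrt\kappa R\,\Delta_T}{c}+\big(B+\Gamma+L\sqrt\kappa R\big)P_T .
\end{equation*}
This is the claimed bound. \qed

\subsection{Proof of Theorem \ref{thm2}}
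Inserting \eqref{M} into \eqref{master} and using $P_T\le\Delta_T$, we get
\begin{equation*}
R_T\le\Big(\frac2c+L\Big)(u_0+\Delta_T)^2+(B+\Gamma)P_T .
\end{equation*}
Since $u_0\le\sqrt\kappa\|x_0-x_0^*\|$ and $P_T\le1+P_T^2$, this is the claimed bound for general $\Omega$. If $\Omega=\mathbb{R}^n$, then \eqref{opt} with $u=x_k^*$ and $v=x_k^*-\nabla g_k(x_k^*)$ gives $\|\nabla g_k(x_k^*)\|^2\le B\|\nabla g_k(x_k^*)\|$. Hence $\Gamma\le B$. \qed

\begin{remark}\label{rem}
On bounded domains, the constant in \cite[Lemma 3.2]{CLY} involves, in place of $\Gamma$, the quantity
\[
D'=\max_{1\le k\le T}\big\|\nabla g_k(x_{k-1})+e_k+\lambda^{-1}\big(\nabla\omega(y_k)-\nabla\omega(x_{k-1})\big)\big\| .
\]
In the setting of Theorem \ref{thm1} we have $\|\nabla g_k(x_k^*)\|\le D'+(L+G_\omega/\lambda)R+\|e_k\|$ and $\|x_k-y_k\|\le\min\{\epsilon_k,R\}$. Using these in \eqref{transfer} replaces $\Gamma P_T$ in \eqref{master} by $(D'+(L+G_\omega/\lambda)R)P_T+RE_T$. So Theorem \ref{thm1} also holds with $D'$ in place of $\Gamma$.
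\end{remark}

\section{Examples}

We close by showing that the strict inequality on $\lambda$, and the dependence on the gradients in Theorem \ref{thm1}, cannot be removed. In both examples $n=1$, $\omega(x)=x^2/2$, $h_k=0$, $e_k=0$ and $x_0^*=0$, and the assumptions hold with $\sigma_\omega=G_\omega=L=1$.

\begin{example}\label{ex1}
Let $\Omega$ be $[-1,1]$ or $\mathbb{R}$, let $g_k(x)=x^2/2$ and $x_0=1$, and take exact steps with $0<\lambda\le2$. Then $x_k^*=0$, $x_k=(1-\lambda)^k$ and $\Sigma_T=\bar\Sigma_T=P_T=E_T=0$. At $\lambda=2=2\sigma_\omega/L$ we get $R_T=T/2$, whereas \eqref{old1} and \eqref{old2} would give $R_T=O(1)$. The contradiction persists if positive tolerances are required, since the same sequence is admissible for $\epsilon_k=2^{-k}$.

For $1\le\lambda<2$, the estimate \eqref{master} and a direct summation give, respectively,
\begin{equation*}
R_T\le\frac{1}{2(2-\lambda)}\qquad\text{and}\qquad\lim_{T\to\infty}R_T=\frac{(\lambda-1)^2}{2\lambda(2-\lambda)} .
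\end{equation*}
Thus the constant $1/c$ has the correct order as $\lambda$ approaches the endpoint.
\end{example}

\begin{example}\label{ex2}
Let $\Omega=[0,1]$, $\lambda=1$ and $g_k(x)=\Gamma x$ with $\Gamma\ge1$. Then $y_k=x_k^*=0$ whenever $x_{k-1}\in\Omega$. For any $\epsilon_k\in[0,1]$, the choice $x_k=\epsilon_k$ satisfies \eqref{algorithm} and gives $R_T=\Gamma P_T$. Here $\Gamma$ can be arbitrarily large while all the other parameters stay fixed.
\end{example}

\end{document}
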